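# The Price of Strategyproof Data-Sharing Between Competitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing firms that pool their training data may hide part of it, and a pool without payments can deter them only by holding data back. We determine how much must be held back in the model of Colin-Mourre, Garrido-Lucero and Loiseau. As the number of firms grows with bounded dataset sizes, their equal-gain contract *hands out* only a bounded number of datapoints to each firm below the largest size. We show that, for learning curves such as bounded power laws, a Pareto-optimal and strategyproof contract need only *withhold* a bounded number, and we find the exact amount. With i.i.d. dataset sizes of maximum $L$ and client sensitivity $r$, a firm with $s$ datapoints can receive all the data except $\frac{r}{r+1}(L-s)+o(1)$ datapoints, and no strategyproof contract withholds less on average. For every concave learning curve, we give an explicit strategyproof contract whose welfare converges to that of full sharing. We also give a closed-form contract that shares substantially more than the equal-gain contract among five or ten firms.

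## 1 Introduction

Data can be copied at no cost, so the efficient way to run a data pool is to give everything to everyone. Among competitors this fails: a firm that receives all its rivals' data regardless of its own contribution prefers to contribute nothing. Some data must therefore be withheld in order to reward disclosure.

Colin-Mourre, Garrido-Lucero and Loiseau (2026), henceforth CGL, study this problem for firms competing on the precision of their models. They prove that the contract $H$, which multiplies all precisions by the largest feasible common factor, is Pareto-optimal and strategyproof. However, $H$ is derived from a fairness requirement, and it freezes the quality ratios between firms. It can leave most of the pool unused by most firms. We ask how much of this loss is due to incentives: *how much data must a strategyproof contract withhold?*

Apart from CGL, the closest work is that of Brânzei, Orlandi and Yang (2018). Their agents hold overlapping sets and maximize their own information gain minus the largest gain of a rival. They give truthful mechanisms for three agents, and for any number of agents who must disclose all or nothing. We borrow two of their ideas: an agent should gain at least what its participation gives to others, and the amount shared can be built recursively as agents are added. Here the firms may hide any part of their data, and returns to data are nonlinear. Hakim, Papadimitriou and Yannakakis (2026) study one-for-one exchange with collection costs and no rivalry. Yang and Kandasamy (2026) study pairwise exchanges among rivals whose holdings are known. Tsoy and Konstantinov (2023) and Tang et al. (2026) study when sharing between competitors is profitable or stable. Our lower bound uses the classical idea that one agent has little influence on aggregates in a large population (Mailath and Postlewaite, 1990; Al-Najjar and Smorodinsky, 2000). To our knowledge, the optimal amount withheld has not been determined before.

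**Contributions.** All our contracts are deterministic, Pareto-optimal and exactly strategyproof in the dominant-strategy sense of CGL.

- We give a closed-form contract that provides every firm with at least as much data as $H$. For pure power laws, it withholds an amount bounded independently of the number of firms (Theorem 3).
- For every concave precision function, we give a contract that approaches the welfare of full sharing (Theorem 4), which $H$ does not (Proposition 1). Like $H$, it does not depend on the market parameters.
- Our main result is the exact large-market price of strategyproofness for regular precision functions. It is $\frac{r}{r+1}$ withheld datapoints for each datapoint by which a firm trails the leader, and $1$ if the contract must work for every $r$ (Theorems 5 and 6).
- We show that exponentially saturating precision can force the amount withheld to grow linearly with the number of firms (Proposition 7).

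**Outline.** Section 2 presents the model. Section 3 constructs the two explicit contracts, and Section 4 determines the price of strategyproofness. Section 5 gives numerical examples and Section 6 concludes. Proofs are in Appendices A and B.

## 2 Model

We use the model of CGL. There are $m\ge2$ firms, and firm $i$ privately holds an integer number $n_i\ge1$ of datapoints.

**Definition 1.** A **precision function** is a continuous, strictly increasing and concave map $P:\mathbb R_+\to[0,1]$. Given $r>0$, $P_\varnothing\ge0$ and final endowments $\mathbf N$, the **profit** of firm $i$ is
$$u_i(\mathbf N)=\frac{P(N_i)^{r+1}}{\sum_jP(N_j)^r+P_\varnothing}.$$
The **social welfare** $\mathrm{SW}$ is the sum of the profits.

The parameter $r$ measures the clients' sensitivity to precision, and $P_\varnothing$ is the attractiveness of their outside option. We write $\ell=\log P$, and denote by $P_\infty$ and $\ell_\infty$ the limits of $P$ and $\ell$ at infinity. The function $\ell$ is strictly concave, so for $d>0$,
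$$a\mapsto\ell(a+d)-\ell(a)\quad\text{is strictly decreasing on }(0,\infty).\tag{1}$$

### 2.1 Data-sharing contracts

Each firm declares an integer $x_i\in\{0,\dots,n_i\}$ and sends that many datapoints to the pool. A firm is **active** if $x_i\ge1$. We write $S=\sum_jx_j$ and $M=\max_jx_j$, and let $k$ be the number of active firms. An active firm declaring $M$ is a **leader**.

**Definition 2.** A **contract** gives each firm $j$ an amount $Q_j(x)\in[0,S-x_j]$ of its rivals' data. We set $N_j(x)=x_j+Q_j(x)$ and call $w_j(x)=S-N_j(x)$ the amount **withheld** from $j$.

As in CGL, the amounts received may be fractional. Firms keep what they hide, so the true final endowment of $j$ is $n_j+Q_j(x)$.

**Definition 3.** A contract is **strategyproof** for $(r,P_\varnothing)$ if, for all $\mathbf n$, all $x\le\mathbf n$ and all $i$,
$$u_i\big(\mathbf n+Q(n_i,x_{-i})\big)\ge u_i\big(\mathbf n+Q(x)\big).$$
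It is **strategyproof in every market** if this holds for all $r>0$ and $P_\varnothing\ge0$.

We use two results of CGL. Full sharing, denoted $\mathbf 1$, maximizes social welfare (their Proposition 1). An outcome is Pareto-optimal if and only if some firm receives all the data (their Theorem 2). Their **equal-gain contract** $H$ is given by
$$P(N_j)=P(S)\,\frac{P(x_j)}{P(M)}.$$

Every contract we construct gives all the data to each leader, so its truthful outcome is Pareto-optimal. Each also gives nothing to inactive firms, and we state its formula for active firms only. Declaring $0$ thus amounts to staying out, and strategyproofness includes voluntary participation.

## 3 Beyond equal-gain data-sharing

In an **i.i.d. market**, the $n_i$ are drawn independently from a fixed distribution $f$ whose support is a finite set of at least two positive integers. We denote its largest element by $L$.

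**Proposition 1.** *In an i.i.d. market, once some firm holds $L$ datapoints, $H$ leaves a firm holding $s<L$ with fewer than $P^{-1}\big(P_\infty P(s)/P(L)\big)$ datapoints, whatever $m$ is. Moreover, almost surely,*
$$\lim_{m\to\infty}\frac{\mathrm{SW}(H)}{\mathrm{SW}(\mathbf 1)}=\frac{\mathbb E[P(n_1)^{r+1}]}{P(L)\,\mathbb E[P(n_1)^r]}<1.$$

To do better, we compare what a disclosure brings to the disclosing firm with what it brings to each rival.

**Definition 4.** A **raise** by firm $i$ is a pair of profiles $(x,x')$ with $x_i'>x_i$ and $x'_{-i}=x_{-i}$. Primes denote quantities evaluated at $x'$. The **gains** of $i$ and of an active rival $j$ are
$$g_i=\ell(x_i'+Q_i')-\ell(x_i'+Q_i),\qquad g_j=\ell(N_j')-\ell(N_j).$$
For $\theta\in(0,1]$, a contract is **$\theta$-reciprocal** if it gives nothing to inactive firms, and every raise satisfies $g_i\ge0$ and $g_i\ge\theta g_j$ for all active rivals $j$.

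**Lemma 2.** *A $\theta$-reciprocal contract is strategyproof for every $P_\varnothing$ and every $r$ with $\frac r{r+1}\le\theta$. In particular, a $1$-reciprocal contract is strategyproof in every market.*

### 3.1 A contract for small markets

Our first contract shrinks the quality gaps when the pool is worth much more than the leader's dataset.

**Definition 5.** The **harmonic contract** $J$ is given by
$$\frac{P(S)}{P(N_j)}-1=\beta\left(\frac{P(M)}{P(x_j)}-1\right),\qquad \beta=\min\left\{1,\frac{2P(M)}{P(S)}\right\}.$$

**Theorem 3.** *The contract $J$ is Pareto-optimal and strategyproof in every market, and gives every active firm at least as much data as $H$. The same holds if $P$ is replaced in Definition 5 by any concave power $P^\kappa$, $\kappa>0$.*

The proof does not use that $P$ is bounded, so it also covers pure power laws $P(N)=cN^a$ with $0<a\le1$. Taking $\kappa=1/a$ gives
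$$N_j=\frac{S}{1+\min\{1,2M/S\}\,(M/x_j-1)},\qquad w_j\le 2M\left(\frac M{x_j}-1\right).\tag{2}$$
In comparison, $H$ withholds $S(1-x_j/M)$, a constant fraction of the pool.

### 3.2 Approaching the social optimum

When $P$ is bounded, $\beta$ does not vanish as the market grows. Our second contract applies the equal-gain formula as if every active firm already owned $b$ additional datapoints. This floor $b$ grows with the number of participants, slowly enough that each entrant gains at least as much as its rivals.

**Definition 6.** Let $b(1,M)=0$ and, for $k\ge2$,
$$P\big(1+b(k,M)\big)=\min\left\{P(k),\;P\big(1+b(k-1,M)\big)\frac{P(M+k-2)}{P(M)}\right\}.$$
With $b=b(k,M)$, the **floor contract** $G$ is given by
$$P(N_j)=P(S)\,\frac{P(x_j+b)}{P(M+b)}.\tag{3}$$

Set $\gamma_M=\ell(M+1)-\ell(M)$ and $k_0(M)=2+(\ell_\infty-\ell(1))/\gamma_M$.

**Theorem 4.** *For every precision function, $G$ is Pareto-optimal and strategyproof in every market. Under truthful declarations, it gives every firm at least as much data as $H$, and every non-leader strictly more if $m\ge3$. If $m\ge k_0(M)$, every firm ends with at least $m$ datapoints, and*
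$$\mathrm{SW}(G)\ge\big(P(m)/P_\infty\big)^{r+1}\,\mathrm{SW}(\mathbf 1).$$

For bounded endowments, the factor on the right tends to $1$. Hence none of the limiting welfare loss in Proposition 1 is required by strategyproofness.

## 4 The price of strategyproofness

We now turn to the exact number of datapoints that must be withheld. Dots denote right derivatives.

**Definition 7.** A precision function is **regular** if $\dot P(N+1)/\dot P(N)\to1$ as $N\to\infty$.

All the curves $1-(1+N/c)^{-a}$ with $a,c>0$ are regular, including the example $N/(N+1)$ of CGL.

The answer has a simple intuition. Suppose that nearly all data is shared, and that a firm discloses one more datapoint. Every rival gains about one datapoint, so the logarithm of the denominator of $u_i$ rises by about $r\dot\ell(S)$. Each datapoint given to the firm raises the logarithm of its numerator by about $(r+1)\dot\ell(S)$. The firm must therefore be paid $\frac r{r+1}$ datapoints, which have to be withheld if it does not disclose. The next two theorems show that this rate is attainable with exact incentives at every profile, and that it cannot be improved.

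**Theorem 5.** *Let $P$ be regular and $\theta\in(0,1]$. There are integers $L_m\to\infty$ and, for every large $m$, a Pareto-optimal and $\theta$-reciprocal contract $T^\theta$ with the following properties. It gives every active firm at least as much data as $H$. Whenever the two largest endowments satisfy $n_{(2)}\le n_{(1)}\le L_m$,*
$$w_j(\mathbf n)\le\left(1+\frac1{L_m}\right)\Big(n_{(1)}-n_{(2)}+\theta\,(n_{(2)}-n_j)^+\Big)\quad\text{for all }j.$$

The contract depends only on $P$, $\theta$ and $m$. It uses no prior, and it remains strategyproof when endowments exceed $L_m$.

**Theorem 6.** *Consider an i.i.d. market with regular $P$, and fix $r$ and $P_\varnothing$. Then*
$$\lim_{m\to\infty}\ \inf_{Q\text{ strategyproof}}\ \mathbb E\Big[\frac1m\sum_jw_j(\mathbf n)\Big]=\frac r{r+1}\,\big(L-\mathbb E[n_1]\big).$$
*The limit is attained by $T^{r/(r+1)}$. If the infimum is restricted to contracts that are strategyproof in every market, the limit is $L-\mathbb E[n_1]$, attained by $T^1$.*

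The lower bound covers contracts that know $f$, treat firms asymmetrically, or are not Pareto-optimal. It also holds size by size: if a sequence of strategyproof contracts withholds a bounded amount on average, it withholds at least $\frac r{r+1}(L-s)-o(1)$ on average from the firms of size $s$.

The price depends on neither $P$ nor $P_\varnothing$. Nevertheless, regularity cannot be dropped from Theorem 5.

**Proposition 7.** *Let $P(N)=1-e^{-\alpha N}$ with $\alpha>0$, and fix $r$ and $P_\varnothing$. There is an integer $L$ such that, for all large $m$, every strategyproof contract withholds at least $m$ datapoints from some firm at some profile in $\{1,L\}^m$.*

## 5 Numerical results

We evaluate formula (2) on the endowment profiles used by CGL, where $n_i=\delta^{i-1}n_1$ and the pool contains $20000$ datapoints. We assume a pure power law, whose exponent affects neither allocation. Table 1 reports the final endowment of the smallest firm.

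| $\delta$ | $H$, $m=5$ | $J$, $m=5$ | $H$, $m=10$ | $J$, $m=10$ |
|---|---|---|---|---|
| 0.9 | 13122 | 15924 | 7748 | 13463 |
| 0.75 | 6328 | 8277 | 1502 | 2657 |
| 0.6 | 2592 | 2930 | 202 | 250 |

*Table 1: Final endowment of the smallest firm, rounded to the nearest integer.*

For a large market, take $P(N)=N/(N+1)$, $r=1$, and firms holding either $50$ or $100$ datapoints. Under $H$, a small firm never reaches $101$ datapoints, however large the pool. Under $T^{1/2}$, it obtains the entire pool except $25+o(1)$ datapoints, and $25$ is optimal.

## 6 Conclusions

Strategyproofness costs far less data than equal gain. It is compatible with asymptotically optimal welfare for every concave precision function. For regular ones, its large-market price is exactly $\frac r{r+1}$ of a firm's deficit relative to the leader.

Our results have **limitations**. First, since $H$ is Pareto-optimal, the additional sharing comes at some firms' expense. Every firm weakly prefers joining the pool to staying out, which is the participation constraint of Yang and Kandasamy (2026), but a large firm may prefer that no pool exist. This happens only at profiles where full sharing also leaves the leader worse off than no sharing. Indeed, under our contracts every firm's precision grows by at least the leader's factor, hence so does its profit, and the leader earns at least its full-sharing profit. Second, $G$ and $T^\theta$ count participants, so they presuppose verified identities, and their guarantees may require many firms. Third, the exact price in a market of fixed size remains open.

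## A Proofs of Section 3

**Proof of Proposition 1.** If $M=L$, then $P(N_j)=P(S)P(s)/P(L)<P_\infty P(s)/P(L)<P_\infty$, which gives the first claim. With $\lambda=P(S)/P(M)$,
$$\mathrm{SW}(H)=\frac{\lambda^{r+1}\sum_jP(n_j)^{r+1}}{\lambda^r\sum_jP(n_j)^r+P_\varnothing}.$$
Almost surely $\lambda\to P_\infty/P(L)$ and $\mathrm{SW}(\mathbf 1)\to P_\infty$. The strong law of large numbers gives the limit. ∎

**Proof of Lemma 2.** Moving from a lie $x_i$ to the truth $x_i'=n_i$ is a raise. It multiplies the true precision of $i$ by $e^{g_i}\le e^{g_i/\theta}$. Inactive rivals are unaffected. For an active rival, $n_j\ge x_j$ and (1) give
$$\ell(n_j+Q_j')-\ell(n_j+Q_j)\le\max\{0,g_j\}\le g_i/\theta.$$
Thus the denominator of $u_i$ is multiplied by at most $e^{rg_i/\theta}$, and the numerator by $e^{(r+1)g_i}$. We conclude since $g_i\ge0$ and $r/\theta\le r+1$. ∎

For a contract that gives everything to each leader, the condition $g_i\ge0$ follows from the conditions $g_i\ge g_j$. Indeed, if $i$ is a leader at $x'$, then $Q_i'$ is maximal and $g_i\ge0$. Otherwise some rival $j$ is a leader at both profiles, and $g_j>0$. To prove $1$-reciprocity below, we therefore fix a raise by $i$ and an active rival $j$, and show that $g_i\ge g_j$.

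**Proof of Theorem 3.** The formula of $H$ is that of $J$ with $\beta=1$. Since $0<\beta\le1$, $N_j$ lies between its value under $H$ and $S$, and equals $S$ for leaders. Replacing $P$ by $P^\kappa$ leaves $H$ unchanged and multiplies all gains by $\kappa$, so it suffices to prove $1$-reciprocity for $\kappa=1$.

Rescale $P$ so that $P(M)=1$, and write
$$\lambda=P(S)\ge1,\quad p=P(x_i)\le 1,\quad t=P(x_i'),\quad \Delta=t-p,\quad z=P(x_j)\in(0,1].$$
Let $A=1/\beta=\max\{1,\lambda/2\}$, $c=A-1$ and $\pi(y)=\lambda Ay/(1+cy)$. Then $P(N_j)=\pi(z)$. Also $P(N_i)\le\pi(p)$, with equality if $i$ is active. By concavity,
$$P(x_i'+Q_i)\le\pi(p)+\Delta,\qquad P(S')\le\lambda+\Delta.$$
It therefore suffices to show
$$\frac{P(N_i')}{P(N_j')}\ge\frac{\pi(p)+\Delta}{\pi(z)}.\tag{4}$$

*Case 1: $t\le1$.* Here $M'=M$ and $0\le c'-c\le\Delta/2$. Inequality (4) reads
$$\frac t{1+c't}\,(1+c'z)\ge\left(\frac p{1+cp}+\frac\Delta{\lambda A}\right)(1+cz).$$
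Since $c'\ge c$, it is enough that
$$\frac t{1+c't}-\frac p{1+cp}=\frac{\Delta-pt(c'-c)}{(1+c't)(1+cp)}\ge\frac\Delta{\lambda A}.$$
If $c'=0$, then $c=0$ and this is clear. Otherwise $A'\le(\lambda+\Delta)/2\le\lambda(1+\Delta)/2$, so the denominator is at most $AA'\le\lambda A(1+\Delta)/2$. As $pt\le p\le1-\Delta$, the numerator is at least $\Delta(1+\Delta)/2$. The inequality follows.

*Case 2: $t>1$.* Here $i$ is the leader at $x'$. Put $\rho=(\pi(p)+\Delta)/\lambda$. After multiplication by $z$, (4) becomes
$$(1-\beta')z+\beta't\ge\rho\big((1-\beta)z+\beta\big).$$
Both sides are affine in $z$, so it suffices to check $z=1$ and $z=0$.

Let $q=1-p\in[0,1]$, $\mu=\lambda\beta=\min\{\lambda,2\}$ and $\nu=\lambda-(\mu-1)q\in[1,\lambda]$. The derivative of $\pi$ on $[0,1]$ is at least $\lambda/A=\mu$, so $\pi(p)\le\lambda-\mu q$. Since $\Delta=t-1+q$,
$$\rho\le\frac{\nu+t-1}\lambda,\qquad \frac{P(S')}{t}\le\frac{\lambda+q+t-1}t\le\lambda+q.$$
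In particular, $\beta'\ge\min\{1,2/(\lambda+q)\}\ge1/\lambda$.

At $z=1$, we obtain $1+\beta'(t-1)\ge1+(t-1)/\lambda\ge\rho$, as required.

At $z=0$, we need $\beta't\ge\beta\rho$. As $\rho\le t\nu/\lambda$, it suffices that $\beta'\ge\mu\nu/\lambda^2$. The right side is at most $1$, so it remains to check $\mu\nu(\lambda+q)\le2\lambda^2$. If $\mu=2$, the left side equals $2(\lambda^2-q^2)$. If $\mu=\lambda\le2$, then
$$\nu(\lambda+q)=\lambda^2+\lambda(2-\lambda)q-(\lambda-1)q^2\le2\lambda.$$
This proves (4), and Lemma 2 concludes. ∎

To prove Theorem 4, we first establish a lemma that is also used in Appendix B. Call a function $b(k,M)$ **admissible** if $0\le b(k,M)\le k-1$, it is nonincreasing in $M$, and
$$\ell\big(1+b(k+1,M)\big)-\ell\big(1+b(k,M)\big)\le\ell(M+k-1)-\ell(M)\quad\text{for }k\ge1.\tag{5}$$

**Lemma 8.** *For admissible $b$, formula (3) defines a $1$-reciprocal contract with $x_j+b\le N_j\le S$ for active firms. It gives them at least as much as $H$, and strictly more if $b>0$ and $x_j<M$.*

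*Proof.* Write $\ell(N_j)=\ell(x_j+b)+c$, where $c=\ell(S)-\ell(M+b)$. As $S\ge M+k-1\ge M+b$, we have $c\ge0$, which gives the bounds on $N_j$. The comparison with $H$ follows from (1). Now consider a raise.

*Case 1: $x_i\ge1$.* Here $k'=k$ and $b'\le b$. Since $N_i\ge x_i+b$, (1) gives
$$\ell(x_i'+Q_i)\le\ell(N_i)+\ell(x_i'+b)-\ell(x_i+b)=\ell(x_i'+b)+c.$$
Consequently,
$$g_i-g_j\ge\big[\ell(x_j+b)-\ell(x_j+b')\big]-\big[\ell(x_i'+b)-\ell(x_i'+b')\big].$$
If $b'=b$, the right side is zero. Otherwise $M'>M$, so $x_i'=M'>x_j$, and the right side is nonnegative by (1).

*Case 2: $x_i=0$.* Here $k'=k+1$ and $Q_i=0$, so
$$g_i-g_j=\big[\ell(x_i'+b')-\ell(x_i')\big]+c-\big[\ell(x_j+b')-\ell(x_j+b)\big].$$
This is nonnegative if $b'\le b$. Suppose $b'>b$. By (1), the first bracket is at least $\ell(M'+b)-\ell(M')$, and
$$c\ge\ell(M+k-1)-\ell(M+b)\ge\ell(M'+k-1)-\ell(M'+b).$$
Their sum is thus at least $\ell(M'+k-1)-\ell(M')$. By (1) and $b\ge b(k,M')$, the last bracket is at most $\ell(1+b(k+1,M'))-\ell(1+b(k,M'))$. Condition (5) gives $g_i\ge g_j$. ∎

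**Proof of Theorem 4.** By induction, the function in Definition 6 lies in $[0,k-1]$ and is positive for $k\ge3$. It is nonincreasing in $M$ by induction and (1), and it satisfies (5) by construction. Lemmas 8 and 2 give the first claims.

Next we show that, for $k\ge2$,
$$\ell\big(1+b(k,M)\big)\ge\min\{\ell(k),\ \ell(1)+(k-2)\gamma_M\}.$$
This holds for $k=2$. For $k\ge3$, the factor in the recursion is at least $e^{\gamma_M}$, so the induction step only requires $\ell(k-1)+\gamma_M$ to be at least the right side. If $\ell(k)-\ell(k-1)\le\gamma_M$, this is immediate. Otherwise, concavity gives $\ell(k-1)\ge\ell(1)+(k-2)\gamma_M$.

Hence $b(k,M)=k-1$ for $k\ge k_0(M)$. With $m\ge k_0(M)$ truthful firms, $N_j\ge1+b=m$. Each profit then has numerator at least $P(m)^{r+1}$ and denominator at most its full-sharing value, which gives the welfare bound. ∎

## B Proofs of Section 4

Since $\dot\ell=\dot P/P$ is positive and nonincreasing, regularity implies
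$$\dot\ell(N-a)/\dot\ell(N)\to1\quad\text{as }N\to\infty,\text{ for every fixed }a\ge0.\tag{6}$$

**Proof of Theorem 5.**

*Part 1: Construction.* Fix an integer $L\ge1$ and put $\varepsilon=1/L$. Using (6), choose an integer $K=K(L)>3L$ such that $K-1\ge k_0(L)$ and
$$\ell(K-3L)\ge\ell_\infty-\gamma_L,\qquad \dot\ell(N-3L)\le(1+\varepsilon/2)\,\dot\ell(N)\ \text{ for all }N\ge K.\tag{7}$$
Call a profile *deep* if $M\le L$ and $k\ge K$, and *shallow* otherwise.

At shallow profiles, use (3) with the floor of Definition 6 if $M\le L$, and with floor $0$ if $M>L$. This floor is admissible. At deep profiles, let $M_2$ be the second largest declaration, counted with multiplicity, and set
$$w_j=(1+\varepsilon)\Big(M-\max\{x_j,M_2\}+\theta\,(M_2-x_j)^+\Big).\tag{8}$$
Leaders have $w_j=0$, and always $0\le w_j\le2L$. Thus $Q_j\ge K-3L\ge1$ at deep profiles, and the contract is feasible.

At a shallow profile with $M\le L$ and $k=K-1$, the floor equals $k-1$, so $N_j\ge K-1$. In both situations (7) applies, and so
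$$M\le L\ \text{ and }\ k\ge K-1\quad\Longrightarrow\quad\ell(N_j)\ge\ell_\infty-\gamma_L\ \text{ for all active }j.\tag{9}$$
When $M\le L$, a non-leader has $\ell(N_j)\le\ell_\infty-\gamma_L$ under $H$. Together with (9) and Lemma 8, this proves the comparison with $H$.

*Part 2: Reciprocity.* Consider a raise by $i$. If both profiles are shallow, Lemma 8 applies. Three cases remain.

*Case 1: $x$ is deep and $x'$ is shallow.* Then $x_i'\ge L+1$, so $i$ is the leader and $g_i\ge0$. The floor at $x'$ is $0$, so for an active rival,
$$\ell(N_j')=\ell(S')+\ell(x_j)-\ell(x_i')\le\ell_\infty-\gamma_L.$$
By (9), $g_j\le0$.

*Case 2: $x'$ is deep and $x_i=0$.* Applying (9) at $x$ gives $g_j\le\gamma_L$. Since $Q_i=0$, $Q_i'\ge1$ and $x_i'\le L$, we have $g_i\ge\gamma_L$.

*Case 3: $x'$ is deep and $x_i\ge1$.* Then $x$ is deep too. Let $o_1\ge o_2$ be the two largest rival declarations. Move the declaration $t$ of firm $i$ continuously from $x_i$ to $x_i'$ in formula (8). The quantities $Q_i$ and $N_j$ are continuous and piecewise linear in $t$, with the following slopes.

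| Range | Slope of $Q_i$ | Slope of $N_j$ |
|---|---|---|
| $t<o_2$ | $(1+\varepsilon)\theta$ | $1$ |
| $o_2<t<o_1$ | $1+\varepsilon$ | at most $1+(1+\varepsilon)(1-\theta)$ |
| $t>o_1$ | $0$ | $-\varepsilon$ |

In each row, the first slope is nonnegative and at least $(1+\varepsilon/2)\theta$ times the second. For the middle row, this follows from
$$\theta\big(1+(1+\varepsilon)(1-\theta)\big)=\theta(2-\theta)+\varepsilon\theta(1-\theta)\le1+\varepsilon/4$$
and $(1+\varepsilon/2)(1+\varepsilon/4)\le1+\varepsilon$. Integrating gives
$$Q_i'-Q_i\ge(1+\varepsilon/2)\,\theta\,(N_j'-N_j)^+.$$
The four arguments of $\ell$ in $g_i$ and $g_j$ lie in $[S'-3L,S']$, and $S'\ge K$. By concavity and (7),
$$g_i\ge\dot\ell(S')(Q_i'-Q_i)\ge\theta\,\dot\ell(S'-3L)\,(N_j'-N_j)^+\ge\theta\max\{0,g_j\}.$$

*Part 3: Choice of $L$.* For large $m$, let $L_m$ be the largest $L$ with $K(L)\le m$. It exists because $K(L)>3L$, and it tends to infinity. Let $T^\theta$ be the contract above with $L=L_m$. Every truthful profile with $n_{(1)}\le L_m$ is deep, so (8) gives the bound. ∎

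Both lower bounds rest on a partial converse of Lemma 2.

**Lemma 9.** *Let a contract be strategyproof for $(r,P_\varnothing)$. Every raise by $i$ between profiles with positive entries satisfies*
$$(r+1)\,g_i\ge\frac{\sum_{j\ne i}\big(P(N_j')^r-P(N_j)^r\big)^+}{mP_\infty^r+P_\varnothing}.$$

*Proof.* Fix a set $I$ of rivals. Take true endowments $n_i=x_i'$ and $n_j=x_j$ for $j\in I$. Let the true endowments of the remaining rivals tend to infinity, keeping their declarations fixed. Their precisions tend to $P_\infty$ under both declarations of $i$.

Write $p=P(x_i'+Q_i)$ and $p'=P(x_i'+Q_i')$, and let $D,D'$ be the limiting denominators of $u_i$. Strategyproofness gives $(p')^{r+1}/D'\ge p^{r+1}/D$.

For $I=\emptyset$, this forces $p'\ge p$, since $y\mapsto y^{r+1}/(y^r+C)$ is strictly increasing for $C\ge0$. Now take $I=\{j\ne i:N_j'>N_j\}$. Then $D'-D$ is at least the sum in the statement, and
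$$(r+1)g_i\ge\log(D'/D)\ge(D'-D)/D'.$$
Finally, $D'\le mP_\infty^r+P_\varnothing$. ∎

**Proof of Theorem 6.** Put $\theta=r/(r+1)$.

*Part 1: Upper bound.* With probability tending to $1$, $n_{(1)}=n_{(2)}=L$. For large $m$, $T^\theta$ never withholds more than $2L$ in the i.i.d. market. By Theorem 5, its expected average amount withheld is therefore at most $\theta(L-\mathbb E[n_1])+o(1)$. It is strategyproof by Lemma 2. The same argument applies to $T^1$, with $1$ in place of $\theta$.

*Part 2: Lower bound.* Take any sequence of strategyproof contracts. For $s$ in the support of $f$, set
$$W_m(s)=\frac1m\sum_i\mathbb E[w_i(\mathbf n)\mid n_i=s].$$
The expected average amount withheld is $\sum_sf(s)W_m(s)$. If its lower limit is infinite, there is nothing to prove. Otherwise, pass to a subsequence that attains the lower limit and is bounded by some $C$. It suffices to show that $\liminf W_m(s)\ge\theta d$ for each $s<L$, where $d=L-s$.

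Fix truncation levels $U,V>0$. Consider a raise by $i$ from $s$ to $L$, with all firms active. Then $S'\ge m$, and the $o(1)$ terms below are uniform over such raises.

*Step 1: The rivals' gains.* For every firm $j$, define
$$\bar w_j=\min\{w_j,U\},\qquad y_j=d\cdot\mathbf 1\{w_j'\le U\}+\bar w_j-\bar w_j',\qquad Y=\frac1m\sum_jy_j.$$
Note that $|y_j|\le d+U$. We claim that, for $m>d+U$,
$$\big(P(N_j')^r-P(N_j)^r\big)^+\ge r\,P(m-d-U)^r\,\dot\ell(S')\,y_j.$$
This is trivial if $y_j\le0$. If $y_j>0$, then necessarily $w_j'\le U$. Hence $N_j'=S'-\bar w_j'$ and $N_j\le S'-d-\bar w_j=N_j'-y_j$. The interval $[N_j'-y_j,N_j']$ lies in $[S'-d-U,S']$, on which the right derivative $rP^r\dot\ell$ of $P^r$ is at least $rP(m-d-U)^r\dot\ell(S')$. This proves the claim.

The term $j=i$ contributes $O(1/m)$ to $Y$, and $P(m-d-U)\to P_\infty$. Lemma 9 therefore gives
$$g_i\ge\dot\ell(S')\big(\theta Y-o(1)\big).\tag{10}$$

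*Step 2: The firm's own gain.* We have $g_i=\ell(S'-w_i')-\ell(S'-w_i)$. By Lemma 9, $g_i\ge0$, so $w_i\ge w_i'$. We claim that
$$w_i-w_i'\ge\theta Y-(d+U)\,\mathbf 1\{w_i'>V\}-o(1).\tag{11}$$
If $w_i'>V$ or $w_i-w_i'\ge d+U$, this follows from $\theta Y\le d+U$. Otherwise, concavity and (6) give
$$g_i\le\dot\ell(S'-V-d-U)\,(w_i-w_i')\le\dot\ell(S')\big(w_i-w_i'+o(1)\big),$$
and (11) follows from (10).

*Step 3: Averaging.* Choose $i$ uniformly and draw the other declarations independently from $f$. Then $\mathbb E[w_i]=W_m(s)$ and $\mathbb E[w_i']=W_m(L)\le C/f(L)$.

With respect to the product law $f^{\otimes m}$, the profile $x$ has density
$$\frac{\#\{j:x_j=s\}}{m f(s)}.$$
This density has mean $1$ and variance at most $1/(mf(s))$. Thus the total variation distance between the law of $x$ and $f^{\otimes m}$ tends to $0$. The same holds for $x'$.

The quantity $\frac1m\sum_j\bar w_j$ is a function of the profile alone and lies in $[0,U]$. Its expectations at $x$ and at $x'$ therefore differ by $o(1)$. Likewise, by Markov's inequality under $f^{\otimes m}$, the expected fraction of firms with $w_j'>U$ is at most $C/U+o(1)$. Hence $\mathbb E[Y]\ge d(1-C/U)-o(1)$.

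Taking expectations in (11) and applying Markov's inequality to $w_i'$, we obtain
$$W_m(s)-W_m(L)\ge\theta d\Big(1-\frac CU\Big)-\frac{(d+U)\,C}{f(L)\,V}-o(1).$$
Let $m\to\infty$, then $V\to\infty$, then $U\to\infty$. Since $W_m(L)\ge0$, this gives $\liminf W_m(s)\ge\theta d$.

For contracts that are strategyproof in every market, the lower bound holds for every $r$. Letting $r\to\infty$ completes the proof. ∎

**Proof of Proposition 7.** There are constants $0<c_1\le c_2$, depending only on $\alpha$ and $r$, such that both $1-P(N)^r$ and $-\ell(N)$ lie in $[c_1e^{-\alpha N},c_2e^{-\alpha N}]$ for $N\ge1$. Choose $L$ with
$$4(r+1)\frac{c_2}{c_1}e^{-\alpha(L-1)}\le\frac14,\qquad L-1-\frac{\log2}\alpha\ge3,$$
and let $m\ge\max\{8,P_\varnothing\}$. For a profile in $\{1,L\}^m$, put $z_j=1-P(N_j)^r$ and $Z=\frac1m\sum_jz_j$.

Suppose that at least half of the firms declare $1$. One of them, say $i$, has $z_i\le2Z$. Raise its declaration to $L$. Since $\ell\le0$,
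$$g_i\le-\ell(N_i+L-1)\le\frac{c_2}{c_1}e^{-\alpha(L-1)}z_i.$$
Lemma 9, whose denominator is at most $2m$, then gives
$$Z-Z'\le2(r+1)g_i+\frac{z_i}m\le\frac Z4+\frac Z4.$$
Hence $Z'\ge Z/2$.

At the profile where all firms declare $1$, we have $N_j\le m$, so $Z\ge c_1e^{-\alpha m}$. After $h=\lfloor m/2\rfloor$ such raises, $Z\ge2^{-h}c_1e^{-\alpha m}$. Some firm $j$ then satisfies
$$N_j\le m+\frac{h\log2+\log(c_2/c_1)}\alpha.$$
As $S=m+h(L-1)$, we get $w_j\ge3h-\log(c_2/c_1)/\alpha$, which is at least $m$ for large $m$. ∎
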